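# Oracle complexity of paraconvex optimization: A phase transition at the boundary of the tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a $\nu$-paraconvex function with a Hölderian error bound of order $\delta>1/(1+\nu)$. Rahimi, Ghaderi, Moreau, and Ahookhosh proved that projected subgradient methods converge at dimension-free rates from a tube $\mathcal T_\gamma$, $\gamma<1$, around its minimizers. We show that $\gamma=1$ is the exact limit of dimension-free complexity for every randomized algorithm with a local oracle, provided that the condition number is above an explicit bound. For a fixed condition number and a fixed small accuracy, the complexity in dimension $n$ is $\Theta(\min\{n,(1-\gamma)^{-1}\})$ for $\gamma\le1$ close to $1$. In particular, it is $\Theta(n)$ on the boundary of the tube. It is exponential in $n$ for every $\gamma>1$, and it equals $\gamma^{n/(1+\nu)}$ up to polynomial factors when $\gamma>2^{1+1/\nu}$. Inside the tube, a predetermined step-size attains the dimension-free complexity up to a factor depending only on $\nu$ and $\delta$. For weakly convex functions, this factor tends to $1$ as the condition number grows.

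**Keywords** Paraconvex functions · Hölderian error bound · Projected subgradient methods · Oracle complexity · Lower bounds

**Mathematics Subject Classification** 90C26 · 90C60 · 68Q25 · 49J52

## 1 Introduction

Error bounds have been used to speed up subgradient methods since the early work of Polyak [8] and Goffin [3] on sharp convex functions; see [4] for Hölderian growth. Davis, Drusvyatskiy, MacPhee, and Paquette [1] carried the linear rates over to sharp weakly convex functions, for starting points close to the solution set. Rahimi, Ghaderi, Moreau, and Ahookhosh [9] extended this theory to paraconvex functions. In both works, the starting point must be supplied by a separate procedure, such as a spectral method. We ask how accurate this point has to be, whatever algorithm is run afterwards.

The problem under study is
$$\min_{x\in X}f(x),\tag{1.1}$$
where $X\subseteq\mathbb R^n$ is closed and convex, the solution set $\mathcal X^*$ is nonempty, and $f^*$ is the optimal value. The function $f$ is *$\nu$-paraconvex* with constant $\rho$, where $\nu\in(0,1]$:
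$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)f(y)+\rho\min\{\lambda,1-\lambda\}\|x-y\|^{1+\nu},\qquad\lambda\in[0,1].\tag{1.2}$$
It also satisfies the *Hölderian error bound* (HEB) of order $\delta\in(\frac1{1+\nu},1]$:
$$f(x)-f^*\ge\mu\operatorname{dist}^{1/\delta}(x;\mathcal X^*),\qquad x\in X.\tag{1.3}$$
The analysis in [9] takes place in the tubes
$$\mathcal T_\gamma=\Big\{x\in X:\ \operatorname{dist}(x;\mathcal X^*)<(\gamma\mu/\rho)^{\frac{\delta}{\delta(1+\nu)-1}}\Big\}.$$
Every stationary point in $\mathcal T_1$ is optimal. The projected subgradient method (PSM) is analyzed from $\mathcal T_{1/2}$ for predetermined step-sizes, and from $\mathcal T_\gamma$, $\gamma<1$, for a scaled Polyak step-size.

A stationary point on the boundary of $\mathcal T_1$ can stop the PSM. It need not stop a method that perturbs its iterates or exploits the validity of (1.2) and (1.3) far from $\mathcal X^*$. Excluding all such methods requires an oracle lower bound.

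Lower bounds under Hölderian growth are known for convex functions; see [6] and the discussion of Wang's recent minimax result in [12]. For weakly convex functions, Li and Pan [5] determined the complexity of finding approximately stationary points, without an error bound. These results do not involve $\gamma$, and we know of no earlier lower bound for (1.1)–(1.3) that does.

### 1.1 Contribution

We rescale so that $\mu=\rho=1$. The subgradient bound $L$ is then a condition number, and $R=\gamma^{\delta/(\delta(1+\nu)-1)}$ bounds the initial distance to $\mathcal X^*$. Let $\mathcal N_n$ be the randomized complexity of finding a point within distance $\varepsilon$ of $\mathcal X^*$. All our bounds assume $L\ge80\max\{1,R\}^\nu$, $\varepsilon\le1/2$, and $\varepsilon<R$.

**(i) Complexity inside the tube.** For $\gamma<1$, the dimension-free complexity $\sup_n\mathcal N_n$ equals
$$L^2\int_\varepsilon^R\frac{2s\,ds}{(s^{1/\delta}-s^{1+\nu})^2}$$
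up to rounding and a factor depending only on $\nu$ and $\delta$. For $\nu=1$, the factor is $1+O(1/L)$, uniformly in $\gamma$ and $\varepsilon$. The upper bound is attained by a PSM that does not use $f^*$ (Theorems 4.3 and 5.1, Corollary 5.3). For $\delta=1$, it is $O(L^2[(1-\gamma)^{-1}+\log(1/\varepsilon)])$, whereas the scaled Polyak rate of [9], with its best scaling, gives $O(L^2(1-\gamma)^{-2}\log(1/\varepsilon))$.

**(ii) Complexity near the boundary.** For fixed $L$ and $\varepsilon$, large $n$, and $\gamma\le1$ close to $1$, we have
$$\mathcal N_n=\Theta\big(\min\{n,(1-\gamma)^{-1}\}\big),$$
with no logarithmic gap (Theorems 4.4 and 5.2). At $\gamma=1$, one random perturbation followed by the PSM is therefore optimal up to a constant factor.

**(iii) Complexity outside the tube.** For every $\gamma>1$, $\mathcal N_n$ lies between $\gamma^{n/(4(1+\nu))}$ and $\gamma^{n/(1+\nu)}$, up to polynomial factors in $n$. The second expression is the true one when $\gamma>2^{1+1/\nu}$ (Theorems 4.5, 5.4, and 5.6).

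The lower bounds hold for unconstrained problems, even if $f^*$ is known and each query reveals the whole germ of $f$. The case $\nu=\delta=1$ is the sharp weakly convex setting of [1].

### 1.2 Organization

Section 2 defines the problem class and the oracle. Section 3 develops tools for constructing paraconvex functions without any loss in the constant $\rho$. Sections 4 and 5 contain the upper and lower bounds, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Notation

We write $t_+=\max\{t,0\}$, $\mathbb B(x;r)$ for a closed Euclidean ball, and $\partial f$ for the Clarke subdifferential. For a differentiable $F$, we set $D_F(x',x)=F(x')-F(x)-\langle\nabla F(x),x'-x\rangle$. Throughout,
$$p=1/\delta,\qquad q=1+\nu,\qquad\kappa=q-p,\qquad\text{so that}\quad1\le p<q\le2.$$

With $r_*=(\mu/\rho)^{1/\kappa}$, the function $x\mapsto f(r_*x)/(\mu r_*^p)$ satisfies (1.2) and (1.3) with $\mu=\rho=1$. This scaling preserves $\gamma$ and divides subgradients by $\mu r_*^{p-1}$. From now on, *paraconvex* means that (1.2) holds with $\rho=1$. This property is preserved by finite-valued suprema and by adding convex functions.

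We use three known facts.

**Fact 2.1** ([9, Section 3.1]). *A paraconvex function $f$ on an open convex set is locally Lipschitz, and $f(y)\ge f(x)+\langle\zeta,y-x\rangle-\|y-x\|^q$ for all $x,y$ in this set and all $\zeta\in\partial f(x)$.*

**Fact 2.2.** *Let $u$ be uniform on the unit sphere of a $k$-dimensional subspace of $\mathbb R^n$, $k\ge3$. Let $x\ne0$ and $c\in(0,1)$. Then*
$$\mathbb P(|\langle u,x\rangle|\ge c\|x\|)\le(1-c^2)^{(k-2)/2}.$$
*If $k=n$, then also $\mathbb P(|\langle u,x\rangle|<c\|x\|)\le c\sqrt n$.*

Indeed, in orthonormal coordinates, $u_1^2+u_2^2$ has the law $\mathrm{Beta}(1,\frac{k-2}2)$, and the density of $u_1$ is at most $\sqrt{k/(2\pi)}$.

**Fact 2.3** (Rogers [11]). *There is an absolute constant $C$ such that, for $n\ge9$ and $t\ge1$, a ball of radius $t$ in $\mathbb R^n$ can be covered by $Cn^{5/2}t^n$ unit balls.*

### 2.2 Problem class and oracle complexity

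For $\gamma>0$, put $R=\gamma^{1/\kappa}$ and $\bar R=\max\{1,R\}$. The following assumption holds throughout.

**Assumption 2.4.** The parameters satisfy $L\ge80\bar R^\nu$, $0<\varepsilon\le1/2$, and $\varepsilon<R$. An *instance* is a problem (1.1) such that:

1. $f$ is paraconvex on an open convex set containing $X$;
2. $f(x)-f^*\ge\operatorname{dist}^p(x;\mathcal X^*)$ for all $x\in X$;
3. $0\in X$ and $\operatorname{dist}(0;\mathcal X^*)\le R$;
4. $\|\zeta\|\le L$ whenever $\zeta\in\partial f(x)$, $x\in X$, and $\operatorname{dist}(x;\mathcal X^*)<\bar R$.

For $\gamma\le1$, item 4 bounds the subgradients on $\mathcal T_1$, as in [9].

We fix any *local oracle*. Its answer at $x$ contains $f(x)$ and a subgradient, and it is the same for any two locally Lipschitz functions that agree near $x$. An algorithm knows $X$ and all parameters, and it may be adaptive and randomized. The oracle and the algorithms are assumed measurable.

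**Definition 2.5.** The complexity $\mathcal N_n=\mathcal N_n(\gamma,L,\varepsilon)$ is the least $N$ for which some algorithm with at most $N$ queries returns, on every instance in $\mathbb R^n$, a point $\hat x$ satisfying $\operatorname{dist}(\hat x;\mathcal X^*)\le\varepsilon$ with probability at least $1/2$. We set $\mathcal N_\infty=\sup_n\mathcal N_n$.

For $\gamma<1$, define
$$h(s)=s^p-s^q,\qquad I(\varepsilon,R)=\int_\varepsilon^R\frac{2s\,ds}{h(s)^2}=\frac2\kappa\int_{\varepsilon^\kappa}^{\gamma}\frac{u^{(2-2p)/\kappa-1}}{(1-u)^2}\,du.\tag{2.1}$$
For fixed $\varepsilon$, we have $I(\varepsilon,R)\sim2/(\kappa(1-\gamma))$ as $\gamma\uparrow1$.

## 3 Constructions of paraconvex functions

Locating the threshold at $\gamma=1$ requires instances with paraconvexity constant $1$. The converse of Fact 2.1 in [9] loses a factor $2^{1-\nu}$, so we first remove this loss for the functions that we need.

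**Lemma 3.1 (First order criterion).** *Let $\varphi:\mathbb R^n\to\mathbb R$ be locally Lipschitz and differentiable outside a locally finite set $Y$. If $D_\varphi(x',x)\ge-\|x'-x\|^q$ for all $x\notin Y$ and all $x'$, then $\varphi$ is paraconvex.*

*Proof.* Let $x\ne y$, $\Delta=\|y-x\|$, and $g(t)=\varphi(x+t(y-x))$. For $\lambda<1$ and almost every $t\in[0,\lambda]$,
$$\frac{d}{dt}\,\frac{g(t)-g(1)}{1-t}=\frac{g(t)+(1-t)g'(t)-g(1)}{(1-t)^2}\le\Delta^q(1-t)^{\nu-1}\le\frac{\Delta^q}{1-\lambda}.$$
Integration gives $g(\lambda)\le(1-\lambda)g(0)+\lambda g(1)+\lambda\Delta^q$. Exchanging $x$ and $y$ gives the same inequality with the error $(1-\lambda)\Delta^q$. ∎

For $d>0$, define the convex functions
$$\theta_d(t)=\int_0^{t_+}q\min\{u,d\}^\nu\,du,\qquad W(x)=L\big(4(\|x\|-2\bar R)_+\big)^p.$$
The function $\theta_d$ is $qd^\nu$-Lipschitz and satisfies $\theta_d(d)=d^q$. Its derivative is $\nu$-Hölder with constant $q$, so $D_{\theta_d}(t',t)\le|t'-t|^q$. The function $W$ makes distant queries uninformative, a device also used in [2, 5].

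The next result says that an instance can imitate a convex function wherever this is strictly consistent with the HEB and Fact 2.1, subject to the bound $L$.

**Definition 3.2.** Let $B:\mathbb R^n\to\mathbb R$ be convex and $\|x^*\|\le R$. A point $z$ is *blind* for $(B,x^*)$ if, with $d=\|z-x^*\|$, every $g\in\partial B(z)$ satisfies
$$B(z)>d^p,\qquad B(z)+\langle g,x^*-z\rangle<d^q,\qquad\|g\|+qd^\nu<L.\tag{3.1}$$

**Proposition 3.3 (Imitation of a convex function).** *There is an instance $f_B$ with $X=\mathbb R^n$, $\mathcal X^*=\{x^*\}$, and optimal value $0$ for which the following assertions hold:*

(a) *$W\le f_B\le\max\{\|\cdot-x^*\|^p,W,B\}$;*

(b) *$f_B=\max\{W,B\}$ near every blind point;*

(c) *$f_B(x)=W(x)>L\|x-x^*\|$ whenever $\|x\|>3\bar R$.*

*Proof.* The set $U$ of blind points is open, because $\partial B$ is upper semicontinuous with compact values. For $z\in U$, (3.1) forces $d>0$. For $g\in\partial B(z)$, put
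$$\pi_{z,g}(x)=B(z)+\langle g,x-z\rangle-\theta_d\big(\langle x-z,x^*-z\rangle/d\big).$$
This function is $L$-Lipschitz, and it is paraconvex by Lemma 3.1. Moreover, $\pi_{z,g}\le B$, $\pi_{z,g}(z)=B(z)$, and $\pi_{z,g}(x^*)<0$. Let $E$ be the supremum of all these functions, with $E=-\infty$ if $U$ is empty, and set
$$f_B=\max\{\|\cdot-x^*\|^p,\,W,\,E\}.$$
Then $f_B$ is paraconvex, vanishes at $x^*$, and satisfies the HEB. On $\mathbb B(x^*;\bar R)$, the first entry is $2\bar R^\nu$-Lipschitz and $W=0$. Hence $f_B$ is an instance.

Assertions (a) and (b) follow from $E\le B$, with equality on $U$. If $\|x\|>3\bar R$, then $4(\|x\|-2\bar R)>\max\{1,\|x-x^*\|\}$. Since $E(x)\le L\|x-x^*\|$, this gives (c). ∎

Near the boundary of the tube, we also need a concave term that is rotationally symmetric near the origin and drops by almost $1$ along a hidden unit vector $w$. Write $x=tw+y$ with $y\perp w$, and let $H_\sigma(v)=\|v\|^2-(\|v\|-\sigma)_+^2$ be the Huber function. For $r\in(0,1)$, define
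$$\Psi(x)=\tfrac q2\big(H_r(y)+H_{r^2}(t)\big)+\theta_1(t-r^2).\tag{3.2}$$
Then $\Psi\ge0$, and $\Psi(x)=\frac q2\|x\|^2$ whenever $\|y\|\le r$ and $|t|\le r^2$.

**Proposition 3.4 (A concave term with a hidden direction).** *Let $K=1200/\nu$. There is $r_\nu\in(0,1/8]$, depending only on $\nu$, such that $-\Psi/(1+Kr^4)$ is paraconvex and $4$-Lipschitz for every $r\le r_\nu$.*

*Proof.* The gradient of $H_\sigma$ is twice the projection onto the ball of radius $\sigma$. This gives the Lipschitz bound, as well as
$$D_{H_\sigma}(v',v)\le\min\{\|v'-v\|^2,\ 4\sigma\|v'-v\|\}.\tag{3.3}$$
By Lemma 3.1, it suffices to prove $D_\Psi(x',x)\le(1+Kr^4)\Delta^q$, where $\Delta=\|x'-x\|>0$. For $\nu=1$, this holds because $\nabla\Psi$ is $2$-Lipschitz. Let $\nu<1$, and split $D_\Psi=\frac q2D_H+D_\theta$ according to (3.2). There are two cases: (i) $t'\le t$; (ii) $t'>t$.

In Case (i), put $a=t-r^2$ and $b=t-t'$. Since $u\mapsto u_+^q-\theta_1(u)$ is convex,
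$$D_\theta\le(a-b)_+^q-a_+^q+qa_+^\nu b.$$
The right-hand side vanishes for $a\le0$ and is nonincreasing for $a\ge b$. On $[0,b]$, it is largest at $a=\nu b$. Thus $D_\theta\le\nu^\nu\Delta^q$. By (3.3),
$$D_H\le\min\{\Delta^2,8r\Delta\}\le(8r)^{1-\nu}\Delta^q.$$
Since $\nu^\nu<1$, we get $D_\Psi\le\Delta^q$ for small $r$.

In Case (ii), let $s$ be the length of $[t,t']\cap[r^2,\infty)$, and put $e=\Delta^2-s^2$. The subadditivity of $\theta_1'$ on $[0,\infty)$ gives $D_\theta\le\theta_1(s)\le s^q$. Since $H_{r^2}$ is affine on $[r^2,\infty)$, its contribution to $D_H$ is at most $(t'-t)^2-s^2$. Together with (3.3) and $\|y'-y\|^2\le e$, this yields
$$D_H\le\min\{e,\ 4r^2\Delta+4r\sqrt e\}.$$
The concavity of $u\mapsto u^{q/2}$ gives $\Delta^q-s^q\ge\frac q2\Delta^{q-2}e\ge\frac q2\,e/\max\{1,\Delta\}$. Therefore,
$$D_\Psi-\Delta^q\le\theta_1(s)-s^q+\frac q2\Big(D_H-\frac{e}{\max\{1,\Delta\}}\Big).\tag{3.4}$$
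The right-hand side is nonpositive if $\Delta\le1$ or $e\ge25r^2\Delta^2$.

Otherwise, $D_H\le24r^2\Delta$ and $\Delta-s\le e/\Delta\le25r^2\Delta$. With $v=(s-1)_+$, we obtain
$$D_H-e/\Delta\le D_H(1-1/\Delta)\le24r^2(\Delta-1)\le24r^2v+600r^4\Delta.$$
Moreover, $s^q-\theta_1(s)=(1+v)^q-1-qv\ge\frac\nu4\min\{v^2,v\}$. If $24r^2\le\nu/4$, the right-hand side of (3.4) is thus at most $576r^4/\nu+600r^4\Delta\le Kr^4\Delta^q$. ∎

## 4 Upper bounds via projected subgradient methods

All upper bounds use the iteration
$$x_{k+1}=\operatorname{proj}_X\big(x_k-\alpha_k\zeta_k/\|\zeta_k\|\big),\qquad\zeta_k\in\partial f(x_k),\tag{PSM}$$
with $x_{k+1}=x_k$ if $\zeta_k=0$. We start with the usual one-step estimate; cf. [1, 9].

**Lemma 4.1 (Basic inequality).** *Let $x_k\in X$ and $x^*\in\mathcal X^*$ satisfy $\|x_k-x^*\|<\bar R$ and $f(x_k)-f^*-\|x_k-x^*\|^q\ge\eta>0$. Then*
$$\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-2\alpha_k\eta/L+\alpha_k^2.$$

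*Proof.* Fact 2.1 gives $\langle\zeta_k,x_k-x^*\rangle\ge\eta$. The claim follows from $\|\zeta_k\|\le L$ and the nonexpansiveness of the projection. ∎

### 4.1 PSM inside the tube

The same scalar recurrence governs the upper and the lower bound.

**Lemma 4.2 (Scalar recurrence).** *Let $G\ge2$, and let $g$ be differentiable with $0<g(s)\le s$ and $|g'(s)|\le2$ on $(0,R]$. Put $d_0=R$ and $d_{k+1}=(d_k^2-g(d_k)^2/G^2)^{1/2}$. The first index $k_\varepsilon$ with $d_{k_\varepsilon}\le\varepsilon$ satisfies*
$$(G-1)^2\int_\varepsilon^R\frac{2s\,ds}{g(s)^2}\le k_\varepsilon\le(G+1)^2\int_\varepsilon^R\frac{2s\,ds}{g(s)^2}+1.$$

*Proof.* We have $d_k-d_{k+1}\le g(d_k)^2/(G^2d_k)\le g(d_k)/G^2$. Hence $|g(s)/g(d_k)-1|\le2/G^2$ on $[d_{k+1},d_k]$. The integral of $2s/g(s)^2$ over this interval therefore lies between $(G+1)^{-2}$ and $(G-1)^{-2}$. Summing over $k$ gives the claim. ∎

We choose the step-size that minimizes an upper bound on the next distance. Weraarchakul and Zheng [12] develop this principle for convex functions.

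**Theorem 4.3 (Upper bound inside the tube).** *Let $\gamma<1$, and define $d_k$ as in Lemma 4.2 with $g=h$ and $G=L$. If $x_0\in X$, $\operatorname{dist}(x_0;\mathcal X^*)\le R$, and $\alpha_k=h(d_k)/L$, then $\operatorname{dist}(x_k;\mathcal X^*)\le d_k$ for all $k$. Consequently,*
$$\mathcal N_\infty\le(L+1)^2I(\varepsilon,R)+1.$$

*Proof.* Suppose that $t=\operatorname{dist}(x_k;\mathcal X^*)\le d_k$. If $t>0$, the HEB and Lemma 4.1 give
$$\operatorname{dist}^2(x_{k+1};\mathcal X^*)\le\varphi(t):=t^2-2\alpha_kh(t)/L+\alpha_k^2.$$
This bound also holds for $t=0$. The function $h'(t)/t=t^{p-2}(p-qt^\kappa)$ decreases while it is positive and stays nonpositive afterwards. Thus $\varphi'$ can change sign only from negative to positive. Since $\alpha_k\le d_k/2$,
$$\varphi(t)\le\max\{\varphi(0),\varphi(d_k)\}=\max\{\alpha_k^2,d_k^2-\alpha_k^2\}=d_{k+1}^2.$$
Induction and Lemma 4.2 complete the proof. ∎

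### 4.2 PSM with a random starting point

A small random step moves a boundary point into the tube with constant probability.

**Theorem 4.4 (Upper bound near the boundary).** *There is $C=C(\nu,\delta,L,\varepsilon)$ such that $\mathcal N_n\le C\min\{n,(1-\gamma)^{-1}\}$ for all $\gamma\le1$ and $n\ge3$.*

*Proof.* The bound $C/(1-\gamma)$ follows from Theorem 4.3 and (2.1).

For the other bound, take $x^*\in\mathcal X^*$ with $\|x^*\|\le1$. Put $t=1/(2\sqrt n)$ and draw a uniform unit vector $u$. By Fact 2.2, $|\langle u,x^*\rangle|\ge t\|x^*\|$ with probability at least $1/2$. In that event, one of the points $\operatorname{proj}_X(\pm tu)$ has squared distance to $x^*$ at most
$$\|x^*\|^2-2t^2\|x^*\|+t^2\le1-t^2.$$
From both points, run the method of Theorem 4.3 with radius $(1-t^2)^{1/2}$ and accuracy $\varepsilon^p/L$. By (2.1), this takes $O(n)$ queries. By the mean value theorem, one of the two outputs has $f-f^*\le\varepsilon^p$. The output with the smaller value is then within $\varepsilon$ of $\mathcal X^*$, by the HEB. ∎

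### 4.3 PSM with multiple starting points

For $\gamma>1$, covering the initial ball by unit balls costs about $\gamma^{n/\kappa}$ runs. Larger balls suffice if each round only has to lower the function value slightly.

**Theorem 4.5 (Upper bound outside the tube).** *There is $C=C(\nu,\delta,L,\varepsilon)$ such that $\mathcal N_n\le Cn^{11/2}\gamma^{n/(1+\nu)}$ for $\gamma>1$ and $n\ge9$.*

*Proof.* Put $\lambda=1-1/n$. Suppose that we know a point $x$ with $\|x-x^*\|\le r$ for some $x^*\in\mathcal X^*$, where $\lambda<r\le R$. Set
$$s=\lambda(\lambda r)^{p/q}<R,\qquad\eta=(\lambda r)^p-s^q\ge(\lambda r)^p/n.$$
Then $r/s\le\lambda^{-2}\gamma^{1/q}$ and $s/\eta\le2n$. By Fact 2.3, we can cover $\mathbb B(x;r)$ by $O(n^{5/2}\gamma^{n/q})$ balls of radius $s$. From the projection of each center onto $X$, run $\lceil L^2s^2/\eta^2\rceil+1$ steps of the PSM with $\alpha_k=\eta/L$.

One run starts within $s$ of $x^*$. As long as $f(x_k)-f^*>(\lambda r)^p$ along this run, Lemma 4.1 decreases $\|x_k-x^*\|^2$ by at least $\eta^2/L^2$ per step. Hence some queried point has $f-f^*\le(\lambda r)^p$. By the HEB, the best point of the round is within $\lambda r$ of $\mathcal X^*$.

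Each round costs $O(L^2n^{9/2}\gamma^{n/q})$ queries. After at most $n\log R+2$ rounds, the distance is at most $\lambda$, and Theorem 4.3 finishes in $O(n)$ further queries. Since $R^\nu\le L$, the claim follows. ∎

## 5 Lower bounds

In each proof, we draw a random instance with $X=\mathbb R^n$ and $f^*=0$. We show that every deterministic algorithm with too few queries fails with probability greater than $1/2$. Conditioning on the random seed extends the conclusion to randomized algorithms.

The actual run is compared with a *reference run*, whose answers do not depend on the hidden data. By locality, the two runs coincide if, near each reference query, $f$ agrees with the function used to answer it.

In Theorems 5.1, 5.2, and 5.4, the instance equals the known function $W$ outside $\mathbb B(0;3\bar R)$. There we may assume that all queries and the output lie in this ball.

### 5.1 Lower bound inside the tube

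We adapt the chain of Nemirovski and Yudin [7], randomly rotated as in [13]. The coordinates of the minimizer are chosen to follow the recurrence of Lemma 4.2.

**Theorem 5.1 (Lower bound inside the tube).** *Let $\gamma<1$. Then the following assertions hold:*

(a) *If $\nu=1$, then $(L-13)^2I(\varepsilon,R)\le\mathcal N_\infty\le(L+1)^2I(\varepsilon,R)+1$;*

(b) *For every $\nu$, $\mathcal N_\infty\ge(L-13)^2\int_\varepsilon^R2s^{1-2p}\,ds$.*

Assertion (b) uses convex instances, and its order is known [6]. We include it because the same proof gives it in our oracle model.

*Proof.* The upper bound is Theorem 4.3. Let $\lambda=1$ in (a) and $\lambda=0$ in (b). Put $g(s)=s^p-\lambda s^2$ and $G=L-12$, and let $N$ be an integer below the claimed bound. By Lemma 4.2, $d_N>\varepsilon$. Define
$$r_0=R,\qquad a_k=\frac{g(r_k)+(N+1)\eta}{G},\qquad r_{k+1}=(r_k^2-a_k^2)^{1/2}\qquad(0\le k<N).$$
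By continuity, we can fix $\eta>0$ with $N\eta\le1$ and $r_N>\varepsilon$. Set $a_N=r_N$. For a uniformly random orthonormal frame $e_0,\dots,e_N$, let
$$x^*=\sum_{i=0}^Na_ie_i,\qquad z_j=\sum_{i<j}a_ie_i.$$
Thus $\|x^*\|=R$ and $\|x^*-z_j\|=r_j$. For a small $\beta>0$ and $j<N$, define
$$m_j(x)=\max\Big\{\langle u,x-z_j\rangle-\tfrac\beta2\|u\|^2:\ \|u\|\le1,\ |\langle u,e_i\rangle|\le\beta\ \text{ for }j\le i\le N\Big\},$$
$$P_j(x)=\big(m_j(x)^2+r_j^2\big)^{p/2}+\lambda\big(m_j(x)^2-\|x-z_j\|^2\big)-G\langle e_j,x\rangle+(N-j)\eta,$$
$$f=\max\{\|\cdot-x^*\|^p,\,W,\,P_0,\dots,P_{N-1}\}.$$
Below, $o(1)$ refers to $\beta\to0$ and is uniform in $n$, the frame, and $\|x\|\le3$.

*Step 1: $f$ is an instance.* The function $m_j$ is convex and $1$-Lipschitz, with $0\le m_j\le\|\cdot-z_j\|$. Hence $P_j+\lambda\|\cdot\|^2$ is convex, and $f$ is paraconvex. Since $m_j(x^*)\le\beta\sqrt{N+1}$,
$$P_j(x^*)=g(r_j)-Ga_j+(N-j)\eta+o(1)<0$$
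for small $\beta$. So $f(x^*)=0$, and the HEB holds.

On $\mathbb B(x^*;1)$, we have $W=0$ and $\|x-z_j\|\le2$. Thus $P_j$ is Lipschitz there with constant $4+8+G=L$. For $\|x\|>3$, we have $P_j(x)\le(\|x\|+1)^p+G\|x\|+1<W(x)$, so that $f(x)=W(x)$.

*Step 2: each query reveals one direction.* Call $x\in\mathbb B(0;3)$ *$k$-good* if $|\langle e_i,x\rangle|<\beta^2$ for all $i\ge k$. Near such a point, the constraints with $i\ge k$ can be deleted from every $m_j$. Indeed, for each deleted index $i$, the maximizer $u$ of the relaxed problem satisfies
$$(\beta+\sigma)\langle u,e_i\rangle=\langle x,e_i\rangle,$$
where $\sigma\ge0$ is the multiplier of the norm constraint. Hence $|\langle u,e_i\rangle|<\beta$.

For $j\ge k$, it follows that $m_j(x)\ge\|x-z_j\|-\beta/2$. We also have $\|x-z_j\|^2+r_j^2=\|x-x^*\|^2+o(1)$. Therefore,
$$P_j(x)=\|x-x^*\|^p+(N-j)\eta+o(1),\qquad k\le j<N.$$
For small $\beta$ and $k<N$, we conclude that $f=\max\{W,P_0,\dots,P_k\}$ near $x$. After the deletion of the constraints with $i\ge k$, this maximum is a function $F_k$ determined by $e_0,\dots,e_k$.

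*Step 3: the algorithm fails.* Fix such a $\beta$, with $\beta^2<r_N-\varepsilon$. In the reference run, answer the query $x_k$, $0\le k<N$, using $F_k$, and call the output $x_N$. Then $x_k$ depends only on $e_0,\dots,e_{k-1}$. By Fact 2.2, the probability that every $x_k$ is $k$-good tends to $1$ as $n\to\infty$. In that event, the two runs coincide and
$$\|x_N-x^*\|\ge|\langle e_N,x_N-x^*\rangle|\ge r_N-\beta^2>\varepsilon.\qquad∎$$

### 5.2 Lower bound near the boundary

The previous proof needs a very large dimension. Moreover, a union bound over about $n$ queries controls correlations only at the level $\sqrt{(\log n)/n}$, while Theorem 4.4 operates at the level $1/\sqrt n$. To avoid losing a logarithm, we hide the main direction of the minimizer among exchangeable decoys.

**Theorem 5.2 (Lower bound near the boundary).** *There are $c>0$, $\gamma_0<1$, and $n_0$, depending only on $\nu$ and $\delta$, such that*
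$$\mathcal N_n\ge c\min\Big\{n,\frac{L^2}{1-\gamma}\Big\}\qquad\text{for all }\gamma\in[\gamma_0,1]\text{ and }n\ge n_0.$$

*Proof.* Put $m=\max\{1-R,1/n\}$ and $r=m^{1/4}$. Choose $\gamma_0$ and $n_0$ so that $r\le r_\nu$. With $K$ from Proposition 3.4, set
$$G=L/4\ge20,\qquad a=(24+K)m/G,\qquad M=\min\{\lfloor n/2\rfloor,\lfloor m/a^2\rfloor\}.$$
Since $1-R\le(1-\gamma)/\kappa$, it suffices to show that an algorithm with $N\le M/8$ queries fails.

Draw a uniformly random orthonormal frame $e_0,\dots,e_M$. Independently, draw independent offsets $\beta_0,\dots,\beta_M$, uniform on $[0,m/G]$. Let
$$x^*=(R^2-Ma^2)^{1/2}e_0+a\sum_{j=1}^Me_j,\qquad T(x)=\max_{1\le j\le M}\big(\beta_j-\langle e_j,x\rangle\big).$$
Take $\Psi$ from (3.2) with $w=x^*/R$, and define
$$\begin{aligned}
B(x)&=1-13m+4\|x\|^2+2G(\|x\|-r/2)_+,\\
Q(x)&=1+18m+GT(x)-\Psi(x)/(1+Km),\\
Q_0(x)&=1+18m+GT(x)-\tfrac q2\|x\|^2/(1+Km).
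\end{aligned}$$
The instance is $f=\max\{f_B,Q\}$. The reference function is $F=\max\{W,B,Q_0\}$, which does not depend on $e_0$.

*Step 1: $f$ is an instance.* By Proposition 3.4, $Q$ is paraconvex and $L$-Lipschitz. Bernoulli's inequality gives
$$\Psi(x^*)=\tfrac q2(2r^2R-r^4)+(R-r^2)^q\ge1-5m.$$
Hence $Q(x^*)\le19m-Ga+(5+K)m=0$. By Proposition 3.3, $f$ is an instance with minimizer $x^*$, and it equals $W$ outside $\mathbb B(0;3)$.

*Step 2: $f=F$ near every $z\in\mathbb B(0;3)$ such that*
$$|\langle e_0,z\rangle|\le T(z)\qquad\text{and}\qquad|\langle e_0,z\rangle|\le r\|z\|/8.\tag{5.1}$$
Write $s=\|z\|$, $t=\langle x^*,z\rangle$, and $d=\|z-x^*\|$. Since $Ma^2\le m$, we have $|t|\le|\langle e_0,z\rangle|+\sqrt m\,s$. As $\sqrt m=r^2\le r/8$, this implies
$$|t|\le T(z)+s^2/4+m\qquad\text{and}\qquad|t|\le rs/4.\tag{5.2}$$
Using $T(z)\ge0$, we obtain
$$d^p\le\max\{1,d^2\}\le1+\tfrac32s^2+2T(z)+2m<\tfrac12\big(B(z)+Q_0(z)\big).\tag{5.3}$$

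If $s<r$, then (5.2) gives $|\langle w,z\rangle|<r^2$, so $Q=Q_0$ near $z$. If $s\ge r$, then $4s^2>32m$, and
$$\max\{Q(z),Q_0(z)\}\le1+19m+Gs<B(z).$$
Either way, $\max\{B,Q\}=\max\{B,Q_0\}$ near $z$. There are now two cases: (i) $Q_0(z)>B(z)$; (ii) $Q_0(z)\le B(z)$.

In Case (i), we have $s<r$, and $Q(z)=Q_0(z)>d^p$ by (5.3). Proposition 3.3(a) gives $f=\max\{W,Q\}=F$ near $z$.

In Case (ii), it suffices to show that $z$ is blind. The first inequality of (3.1) follows from (5.3). For the second, we claim that
$$|t|\le s^2/2+m.\tag{5.4}$$
For $s\ge r/2$, this follows from the second bound in (5.2). For $s<r/2$, the inequality $Q_0(z)\le B(z)$ gives $GT(z)\le5s^2$. Thus $T(z)\le s^2/4$, and the first bound in (5.2) applies.

Let $g\in\partial B(z)$. The last term of $B$ contributes nothing to $B(z)+\langle g,x^*-z\rangle$ if $s<r/2$. Otherwise, it contributes a nonnegative multiple of $t/s-r/2<0$. By (5.4),
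$$B(z)+\langle g,x^*-z\rangle\le1-13m-4s^2+8t\le1-5m.$$
On the other hand, $d^2=R^2+s^2-2t\ge1-4m$, so $d^q\ge\min\{1,d^2\}\ge1-4m$. Finally, $\|g\|+qd^\nu\le24+2G+8<L$. Hence $z$ is blind.

*Step 3: the reference queries satisfy (5.1) with probability greater than $1/2$.* Let $\tilde T$ and $\tilde F$ be defined as $T$ and $F$, but with the maximum taken over $0\le j\le M$. Run the algorithm on $\tilde F$. Call an index *touched* if it attains the maximum in $\tilde T$ at some query.

Almost surely, each query touches at most one new index. To see this, fix one of the finitely many possible lists of maximizing index sets at the earlier queries. By locality, this list and the pairs $(e_j,\beta_j)$ occurring in it determine the next query. The remaining offsets have continuous laws and are independent of these pairs and of the frame. A tie between two remaining indices at that query thus has probability zero.

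So at most $N$ indices are touched. The pairs $(e_j,\beta_j)$, $0\le j\le M$, are exchangeable, and $\tilde F$ is symmetric in them. Hence the index $0$ is touched with probability at most $N/(M+1)\le1/8$. If it is not touched, the runs on $\tilde F$ and $F$ coincide, and $-\langle e_0,z\rangle\le T(z)$ at every query $z$.

Replacing $e_0$ by $-e_0$ changes neither the law of the frame nor the run on $F$. The first condition of (5.1) therefore holds at all reference queries with probability at least $3/4$.

Given $F$ and $e_1,\dots,e_M$, the vector $e_0$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. By Fact 2.2, the second condition of (5.1) fails at some reference query or at the output with probability at most
$$(N+1)\exp\big(-(n/2-2)r^2/128\big).$$
Since $N\le n$ and $r^2\ge n^{-1/2}$, this is less than $1/4$ when $n_0$ is large enough.

With probability greater than $1/2$, the runs on $f$ and $F$ thus coincide, and the output satisfies $|\langle x^*,\hat x\rangle|\le r\|\hat x\|/4$. In that event, $\|\hat x-x^*\|^2\ge R^2-r^2/16>1/4\ge\varepsilon^2$. ∎

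The two lower bounds together match Theorem 4.3 for every $\nu$.

**Corollary 5.3 (Optimality inside the tube).** *There is $c=c(\nu,\delta)>0$ such that $\mathcal N_\infty\ge cL^2I(\varepsilon,R)$ for all $\gamma<1$.*

*Proof.* Put $I_0=\int_\varepsilon^R2s^{1-2p}\,ds$. If $\gamma\le\gamma_0$, then $I(\varepsilon,R)\le I_0/(1-\gamma_0)^2$, and Theorem 5.1(b) applies. Otherwise, splitting (2.1) at $u=\gamma_0$ gives
$$I(\varepsilon,R)\le\frac{I_0}{(1-\gamma_0)^2}+\frac{C(\nu,\delta)}{1-\gamma}.$$
The two terms are controlled by Theorems 5.1(b) and 5.2, respectively. ∎

### 5.3 Lower bounds outside the tube

As soon as $\gamma>1$, a radial function can be imitated everywhere outside a cone of exponentially small measure.

**Theorem 5.4 (Exponential lower bound).** *For every $\gamma>1$ and $n\ge3$,*
$$\mathcal N_n\ge\tfrac12\gamma^{\frac{n-2}{4(1+\nu)}}-1.$$
*The bound already holds for instances with a unique minimizer and for the task of finding any point of $\mathcal T_1$.*

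*Proof.* Put $\bar c=\gamma^{-1/(4q)}$ and $c=(1-\bar c^2)^{1/2}$. Let $x^*=Rw$, where $w$ is a uniform unit vector. Define $B(x)=b(\|x\|)$, where
$$b(s)=(\bar s^2+2cR\bar s+R^2)^{p/2},\qquad\bar s=\max\{s,cR\}.$$
The function $b$ is convex and nondecreasing. Since $1+3c^2\le\bar c^{-6}$ and $p<q$,
$$b(cR)=R^p(1+3c^2)^{p/2}<R^p\bar c^{-3q}=(R\bar c)^q.$$

Let $s=\|z\|\le3R$, and suppose that $z=0$ or $|\langle w,z\rangle|<cs$. Then $d=\|z-x^*\|$ satisfies $d\ge R\bar c$ and $d^p<B(z)$. For each $g\in\partial B(z)$, there is a subgradient $\sigma\ge0$ of $b$ at $s$ such that
$$B(z)+\langle g,x^*-z\rangle\le b(s)+\sigma(cR-s)\le b(cR)<d^q.$$
Moreover, $\|g\|+qd^\nu\le p(4R)^{p-1}+q(4R)^\nu<L$. Thus $z$ is blind.

Take the instance $f_B$ and the reference function $\max\{W,B\}$, which does not depend on $w$. By Fact 2.2, the $N$ reference queries and the output all satisfy the above condition, except with probability at most $(N+1)\bar c^{\,n-2}$. When they do, the two runs coincide and $\|\hat x-x^*\|\ge R\bar c>1$. Success therefore requires $(N+1)\bar c^{\,n-2}\ge1/2$. ∎

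To reach the exponent of Theorem 4.5, we use the classical idea of hiding wells in a plateau [7]. The HEB requires a minimizer within distance $R$ of every point, and our verification of paraconvexity requires the wells to be separated. The next lemma achieves both, by adding a deletion step to the random covering argument of Rogers [10].

**Lemma 5.5 (A thin separated covering).** *Fix $0<D<R$. For all large $n$, there is a $4R\mathbb Z^n$-periodic set $Y\subset\mathbb R^n$ with the following properties:*

(a) *Distinct points of $Y$ are at least $D$ apart;*

(b) *Every point of $\mathbb R^n$ is within $R$ of $Y$;*

(c) *$Y$ has at most $17n\log n/\operatorname{vol}\mathbb B(0;R)$ points per unit volume.*

*Proof.* We work on the torus $\mathbb R^n/4R\mathbb Z^n$. Put $R'=(1-1/n)R$, and let $\omega$ be the fraction of the torus occupied by a ball of radius $R'$. Draw $M=\lceil4n\log n/\omega\rceil$ independent uniform points $y_i$. Retain $y_i$ if it is farther than $D$ from all earlier points. The retained points satisfy (a). They also satisfy (c), because $(R/R')^n\le4$.

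Fix a point $x$, and put
$$U_i=\frac{\operatorname{vol}\big(\mathbb B(y_i;D)\cap\mathbb B(x;R')\big)}{\operatorname{vol}\mathbb B(0;D)},\qquad\Lambda=\tfrac12(R'/D)^n.$$
The $U_i$ are independent, lie in $[0,1]$, and have mean $\omega$. Hence $\mathbb P(\sum_iU_i>\Lambda)\le\exp(2M\omega-\Lambda)$.

As long as $\sum_{j<i}U_j\le\Lambda$, the earlier balls cover at most half of $\mathbb B(x;R')$. The point $y_i$ is then retained and lies in $\mathbb B(x;R')$ with conditional probability at least $\omega/2$. So the probability that $\mathbb B(x;R')$ contains no retained point is at most
$$(1-\omega/2)^M+\exp(2M\omega-\Lambda)\le2n^{-2n}$$
for large $n$. The torus has an $(R/n)$-net with at most $(3n^{3/2})^n$ points. A union bound over this net shows that (b) holds with positive probability. ∎

**Theorem 5.6 (Exact exponential rate).** *Let $\gamma>2^{1+1/\nu}$. For all large $n$,*
$$\mathcal N_n\ge\frac{\gamma^{n/(1+\nu)}}{34\,n\log n}-1.$$
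*Consequently, $\lim_{n\to\infty}\mathcal N_n^{1/n}=\gamma^{1/(1+\nu)}$.*

*Proof.* Put $s=R^{p/q}>1$ and $D=2^{1/\nu}s$. Then $R/s=\gamma^{1/q}$, so $2s\le D<R$. Translate the set of Lemma 5.5 by a uniform vector of $[0,4R)^n$, and call the result $Y$. Define
$$f(x)=\psi(\operatorname{dist}(x;Y)),\qquad\psi(t)=s^q-(s-t)_+^q.$$
The function $\psi$ is concave and nondecreasing, with $\psi(0)=0$ and $\psi(R)=R^p$. Hence $\psi(t)\ge R^{p-1}t\ge t^p$ on $[0,R]$, which gives the HEB with $\mathcal X^*=Y$. Moreover, $f$ is $qs^\nu$-Lipschitz and differentiable outside $Y$.

We next verify paraconvexity. Let $g$ be the restriction of $f$ to a line parametrized by arc length, and let $a<b$ correspond to points outside $Y$. By integration and Lemma 3.1, it suffices to prove
$$g'(a)-g'(b)\le q(b-a)^\nu.\tag{5.5}$$
Call the open balls of radius $s$ around the points of $Y$ *wells*. If neither point lies in a well, both derivatives vanish.

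Suppose that the two points meet exactly one well, and let $\ell$ be the distance to its center along the line. The function $\ell$ is convex and $1$-Lipschitz, so
$$g'(a)-g'(b)=\psi'(\ell(a))\ell'(a)-\psi'(\ell(b))\ell'(b)\le\big(\psi'(\ell(a))-\psi'(\ell(b))\big)\ell'(a)\le q(b-a)^\nu.$$

Finally, suppose that the points lie in different wells, at distances $s-u$ and $s-v$ from the centers. Since $u+v\le2s$,
$$b-a\ge D-2s+u+v\ge2^{1/\nu-1}(u+v).$$
Therefore $g'(a)-g'(b)\le q(u^\nu+v^\nu)\le q2^{1-\nu}(u+v)^\nu\le q(b-a)^\nu$. This proves (5.5), so $f$ is an instance.

Use the constant function $s^q$ for the reference run. By Lemma 5.5(c), a fixed point is within $s$ of $Y$ with probability at most $17n\log n\,(s/R)^n$. If this happens for none of the $N$ reference queries nor for the output, the two runs coincide and the algorithm fails. Success therefore requires $17(N+1)n\log n\,\gamma^{-n/q}\ge1/2$. The limit follows from Theorem 4.5. ∎

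## 6 Concluding remarks

Under Assumption 2.4, the condition $\gamma<1$ of [9] is necessary and sufficient for a dimension-free guarantee, whatever local algorithm is used. Allowing polynomially many queries enlarges the tube only slightly. By Theorems 4.4, 4.5, and 5.4, for fixed $L$ and $\varepsilon$ and a sequence $\gamma_n$ satisfying Assumption 2.4, the complexity $\mathcal N_n(\gamma_n,L,\varepsilon)$ is polynomially bounded if and only if $(\gamma_n-1)_+=O((\log n)/n)$. Guarantees from less accurate starting points, for example in robust matrix recovery, must use more than the constants $\mu$, $\rho$, and $L$.

Three questions remain open. For $\nu<1$, we have determined the dimension-free complexity only up to a factor depending on $\nu$ and $\delta$. For $1<\gamma\le2^{1+1/\nu}$, we have determined the exponential rate only up to a factor $4$ in the exponent. Finally, we have not optimized the constant $80$, and our lower bounds do not cover smaller condition numbers, where the threshold may be different.
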